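\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Worst-Case Cost of Momentum Restart\\ in Q-learning with AMSGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-AMSGradR is projected Q-learning with AMSGrad updates whose moment estimates are reset to zero every $r$ steps. Its known mean squared error bound after $T$ steps contains a restart term of order $\sqrt T/r$. We determine the true cost of restart in the setting of that bound: linear features, i.i.d.\ samples, a mean update that is strongly monotone about the solution, step size $\alpha/\sqrt t$, geometrically decaying momentum, and no stabilizer in the denominator. For all $r$ above a constant, the worst-case mean squared error over problems with a bounded convex domain has order $T^{-1/2}+\min\{1,T/r^2\}$. Hence $r\gg\sqrt T$ is necessary and sufficient for a convergence guarantee, and restart costs nothing in order exactly when $r\gtrsim T^{3/4}$. We also prove matching bounds on the expected error for every data-dependent rule whose restarts are at least a constant number of steps apart. The lower bounds use one finite MDP with six features, projected onto a cube of generic width and started at a vertex. There, almost surely, the iterates converge to the solution if and only if the rule restarts finitely often.
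\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins} is usually run with an adaptive optimizer such as Adam~\cite{adam}. Since its target moves, old moment estimates can become stale, and resetting them often helps in experiments~\cite{weng,asadi}. Weng, Xiong, Liang and Zhang~\cite{weng} analyzed this technique for AMSGrad~\cite{reddi} under linear function approximation. They called the plain algorithm Q-AMSGrad, and the version that restarts every $r$ steps Q-AMSGradR.

Their bound on the mean squared error is $\tilde{\mathcal O}(T^{-1/2})$ without restart, and restart adds a term of order $\sqrt T/r$. The guarantee is thus empty for $r\lesssim\sqrt T$, and it recovers the restart-free rate only if $r$ is nearly of order $T$. One may suspect that the extra term comes from the proof, which charges each restart as if the iterate had moved to the far side of the domain. This leads to our first question.
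\begin{itemize}
\item \emph{Q1: Can a restart made arbitrarily close to the solution really cause an error of constant size?}
\end{itemize}
If so, the period has to grow with the horizon, and we would like to know how fast.
\begin{itemize}
\item \emph{Q2: What is the worst-case rate of Q-AMSGradR as a function of $T$ and $r$?}
\end{itemize}
Finally, \cite{weng} suggests replacing the fixed period by a restart signal computed during the run.
\begin{itemize}
\item \emph{Q3: Can an adaptive rule avoid the cost by choosing good times to restart?}
\end{itemize}
We answer Q1 positively. For restarts that are at least a constant number of steps apart, we find the rate in Q2 and answer Q3 negatively.

\subsection{Main Contributions}
We cut time into \emph{cells} $I_k=\{k^2,\dots,(k+1)^2-1\}$, on each of which the step sizes add up to about $2\alpha$. Let $U_T$ be the number of times $t\le T$ that share a cell with a restart made by time $T$. This quantity determines the cost of a restart rule.

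\textbf{For the upper bound}, we show under the assumptions of~\cite{weng} that every restart rule has
\[
\E\norm{\theta_{out}-\theta^\star}=\mathcal O\big(T^{-1/4}+\E U_T/T\big).
\]
For periodic restart, the term $\sqrt T/r$ in the mean squared error improves to its square.

\textbf{For the lower bound}, we construct one finite MDP on which this order is attained for all hyper-parameters and all rules whose restarts are at least a constant number of steps apart. The domain is a cube of generic width, and the run starts at a vertex. On this instance every sufficiently late restart sends the iterate to a constant distance from $\theta^\star$ with probability bounded below, however accurate it was before. For a Euclidean ball, a variant with a $T$-dependent reward shows that the restart term of~\cite{weng} is sharp for the average squared error of the iterates. Table~\ref{tab:rates} summarizes the periodic case.

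\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Restart period & Upper bound of \cite{weng} & Worst-case order (Corollary~\ref{cor:periodic})\\
\midrule
$r_0\le r\le T^{1/2}$ & $\mathcal O(1)$ & $\Theta(1)$\\
$T^{1/2}\le r\le T^{3/4}$ & $\mathcal O(\sqrt T/r)$ & $\Theta(T/r^2)$\\
$T^{3/4}\le r\le T$ & $\tilde{\mathcal O}(\sqrt T/r)$ & $\Theta(T^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Mean squared error of the output of Q-AMSGradR. The constant $r_0$ is independent of $T$.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

\paragraph{Adam-type reinforcement learning and restart.} The closest result is Theorem~2 of~\cite{weng}. We know of no later improvement of it and of no lower bound for its restart term. Adaptive TD methods without restart were analyzed in~\cite{xiong,sun}, and \cite{qiao} gives a local divergence criterion for TD learning with Adam. Resets of the optimizer in deep reinforcement learning were studied in~\cite{asadi,ellis}, mainly by experiment. Adaptive restart in convex optimization was proposed in~\cite{odonoghue}.

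\paragraph{Counterexamples for Adam.} The examples in~\cite{reddi,wang,heilman} use a short second-moment memory to underweight occasional large gradients. In finite-sum minimization, a sufficiently long memory, chosen after the problem, restores convergence to a neighborhood of the critical points~\cite{zhangadam}. Our example works differently. The gradients in each unstable coordinate have almost equal magnitudes, the MDP is fixed before the hyper-parameters, and the failure persists however long the memory between restarts is.

\paragraph{Nonsmooth bias and switched systems.} The maximum in the Bellman operator turns noise into bias~\cite{thrun}. When actions are tied, this bias can have the order of the square root of the step size, as shown for constant steps in~\cite{prelimit,steady}. Our term $T^{-1/4}$ comes from this known effect; the new part is the restart term. It is also classical that switching among stable systems can cause instability unless a dwell time is respected~\cite{liberzon}. Here the algorithm generates the changes of metric itself, and no dwell time restores convergence of the iterates.

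\medskip
\noindent\textbf{Notations.} The norm $\norm{\cdot}$ is Euclidean, and $e_j$ is the $j$-th basis vector. Vector operations act entrywise, with $0/0=0$. The positive constants $c,C$ may change from line to line. They may depend on the problem and the hyper-parameters, but never on time or on the restart rule.

\section{Preliminaries}

\subsection{Q-learning with Linear Function Approximation}
Consider an MDP with discount factor $\gamma\in(0,1)$, rewards $R(s,a)\in[0,R_{\max}]$ and features $\phi(s,a)\in\R^d$. As in the analysis of~\cite{weng}, the samples $(s_t,a_t,s_t')$ are i.i.d. The state $s_t$ has the stationary distribution of a behavior policy $\pi$, the action is $a_t=\pi(s_t)$, and $s_t'$ is the next state. Let $\F_t$ be generated by the first $t$ samples and any independent random seed. The update direction is
\[
g_t=\Big(\phi(s_t,a_t)^T\theta_t-R(s_t,a_t)-\gamma\max_{a'}\phi(s_t',a')^T\theta_t\Big)\phi(s_t,a_t),
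\]
and its mean given $\F_{t-1}$ is denoted by $\bar g(\theta_t)$.

\subsection{Q-AMSGradR with a General Restart Rule}
Fix $\alpha>0$, $\beta_1\in[0,1)$ and $\beta_2,\lambda\in(0,1)$. Put $\alpha_t=\alpha/\sqrt t$, $\beta_{1t}=\beta_1\lambda^t$ and $m_0=\hat v_0=0$, and let $\theta_1$ lie in the domain $\D$. A \emph{restart rule} decides from $\F_{t-1}$ whether $t$ is a restart time. It may use full knowledge of the MDP. The rule is \emph{$r_0$-separated} if distinct restart times differ by at least $r_0$.

At a restart time, $m_t=\hat v_t=0$ and $\theta_{t+1}=\theta_t$. At any other time,
\begin{align*}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\\
\hat v_t&=\max\{\hat v_{t-1},\,(1-\beta_2)\hat v_{t-1}+\beta_2g_t^2\},\qquad \hat V_t=\operatorname{diag}(\hat v_t),\\
\theta_{t+1}&\in\operatorname*{argmin}_{\theta\in\D}\norm{\hat V_t^{1/4}\big(\theta-\theta_t+\alpha_tm_t/\sqrt{\hat v_t}\big)}.
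\end{align*}
The output is $\theta_{out}=\frac1T\sum_{t=1}^T\theta_t$. Restarting at the multiples of $r$ gives Q-AMSGradR, and never restarting gives Q-AMSGrad.

The minimizer need not be unique when $\hat V_t$ is singular. Our upper bound allows any choice. On a cube we use entrywise clipping. On a Euclidean ball we use any minimizer that leaves points of the ball unchanged and sends other points to the boundary; one exists by convexity.

\begin{remark}
In two places the statements and the proofs of~\cite{weng} differ, and we follow the proofs. The pseudocode there exchanges the two weights in the recursion for $m_t$. The theorems there display $\E\norm{\theta_{out}-\theta^\star}$, while the proofs bound $\E\norm{\theta_{out}-\theta^\star}^2$.
\end{remark}

\section{Upper Bound for Q-AMSGradR}

\subsection{Assumptions}
We use the three assumptions of~\cite{weng}.
\begin{assumption}\label{a:phi}
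All features satisfy $\norm{\phi(s,a)}\le1$.
\end{assumption}
\begin{assumption}\label{a:mono}
There are $\theta^\star$ and $c_\star>0$ with $\bar g(\theta^\star)=0$ and $(\theta-\theta^\star)^T\bar g(\theta)\ge c_\star\norm{\theta-\theta^\star}^2$ for all $\theta\in\R^d$.
\end{assumption}
\begin{assumption}\label{a:dom}
The domain $\D$ is compact and convex, contains $0$ and $\theta^\star$, and has diameter at most $D_\infty$.
\end{assumption}
The domain in~\cite{weng} is a ball about the origin, but the proofs there use only the properties in Assumption~\ref{a:dom}. The assumptions give $\norm{g_t}\le G:=R_{\max}+2D_\infty$. The next lemma collects the facts about the moments that both of our bounds need.

\begin{lemma}\label{lem:moments}
Let $B=\beta_2^{-1/2}$. Suppose $t$ is not a restart time, and let $\tau<t$ be the last restart time, or $0$ if there is none. For every coordinate $i$,
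\[
\sqrt{\hat v_{t,i}}\le\max_{\tau<s\le t}|g_{s,i}|,\qquad
|m_{t,i}|\le B\sqrt{\hat v_{t,i}},\qquad
|m_{t,i}-g_{t,i}|\le2B\lambda^t\sqrt{\hat v_{t,i}}.
\]
If $|g_{s,i}|\ge h\ge 0$ at $\ell$ consecutive times $s\in(\tau,t]$, then $\hat v_{t,i}\ge(1-(1-\beta_2)^\ell)h^2$.
\end{lemma}

\subsection{Convergence Result}
\begin{theorem}\label{thm:upper}
(Upper bound for every restart rule) Under Assumptions~\ref{a:phi}--\ref{a:dom}, for every restart rule and every $T\ge1$,
\[
\E\norm{\theta_{out}-\theta^\star}\le C\Big(T^{-1/4}+\frac{\E U_T}{T}\Big),\qquad
\E\norm{\theta_{out}-\theta^\star}^2\le C\Big(T^{-1/2}+\frac{\E [U_T^2]}{T^2}\Big).
\]
\end{theorem}
The proof starts from the usual projection inequality for AMSGrad~\cite{reddi,weng}. It then telescopes a smoothed weighted distance in place of the squared distance. This matters because the error caused by restarts comes in short bursts. If the bursts fill a fraction $\epsilon$ of the time, they add $\epsilon$ to the average squared error but only $\epsilon^2$ to the squared error of the average.

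\section{Lower Bound for Q-AMSGradR}

\subsection{The Hard Instance}\label{sec:instance}
Under Assumption~\ref{a:mono}, the mean dynamics are stable for every fixed diagonal preconditioner. After a restart, however, the preconditioner is rebuilt from the current gradients, and it grows when they do. We arrange for this growth to sustain itself from every nonzero starting point. In the following lemma, $N_j$ will be the size of the gradients in coordinate $j$, and $f$ will be the direction of the preconditioned motion.

\begin{lemma}\label{lem:geometry}
There are $c_0\in(0,1]$ and smooth maps $N_1,\dots,N_4:\R^4\setminus\{0\}\to\R$ and $f:\R^4\setminus\{0\}\to\R^4$, positively homogeneous of degrees one and zero respectively, such that:
\begin{enumerate}
\item[(a)] $\sum_jx_jN_j(x)f_j(x)\le-c_0\norm x^2$ for all $x\ne0$;
\item[(b)] $\nabla N_j(x)^Tf(x)\ge c_0$ for all $j$ and all $x\ne0$;
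\item[(c)] for all $\eta$ in a neighborhood of $0$, each $N_j(1+\eta f_j)$, extended by $0$ at the origin, is convex and lies between $\frac34\norm x$ and $\frac32\norm x$.
\end{enumerate}
\end{lemma}
Property (a) yields Assumption~\ref{a:mono}. Property (b) says that all four gradient sizes increase along the motion. Their running maxima therefore equal their current values, and further restarts do not interrupt the growth. Property (c) lets us realize the gradients as maxima over actions.

Fix a small $\eta>0$, depending only on the objects in Lemma~\ref{lem:geometry}. A finite, convex, positively homogeneous function is the support function of a compact convex set, and that set can be approximated by polytopes. For $j\le4$ and $\sigma=\pm1$ we can thus choose a finite set $W_{j\sigma}\subset\R^4$ such that $h_{j\sigma}(x):=\max_{w\in W_{j\sigma}}w^Tx$ satisfies
\begin{equation}\label{eq:h}
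\big|h_{j\sigma}(x)-N_j(x)(1+\sigma\eta f_j(x))\big|\le\eta^2\norm x .
\end{equation}
By a small perturbation we also ensure that no $w\in W_{j\sigma}$ is orthogonal to a vector in $\{\pm1\}^4$. For small $\eta$ we have $\frac12\norm x\le h_{j\sigma}(x)\le2\norm x$, and hence $\norm w\le2$.

Write $\theta=(x,y,z)\in\R^4\times\R\times\R$, and put
\[
\kappa=\gamma/5,\qquad \zeta=c_0\eta,\qquad H(\theta)=\zeta\norm{(x,y)}_\infty .
\]
The MDP $\mathcal M_\rho$, with a parameter $\rho\ge0$, has the eleven \emph{main} states of Table~\ref{tab:mdp} and one \emph{companion} for each. A main state has a single action, which leads to its companion. A companion has a null action with feature $0$, and one action with feature $u/5$ for each vector $u$ listed in the table. Every action at a companion has reward $0$. It stays there with probability $1/2$ and otherwise moves to a uniformly random main state. The policy $\pi$ plays the null action at companions.

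\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Main state & Feature & Reward & Vectors $u$ at the companion & Resulting $g_t$\\
\midrule
$(j,\sigma)$, $j\le4$, $\sigma=\pm1$ & $\kappa\sigma e_j$ & $2\kappa\rho$ & $\sigma e_j+2(w,0,0)$, $w\in W_{j\sigma}$ & $-2\kappa^2\sigma(h_{j\sigma}(x)+\rho)e_j$\\
$(5,\sigma)$, $\sigma=\pm1$ & $\kappa\sigma e_5$ & $2\kappa$ & none & $\kappa^2(y-2\sigma)e_5$\\
$(6)$ & $\kappa e_6$ & $0$ & $\pm\zeta e_1,\dots,\pm\zeta e_5$ & $\kappa^2(z-H(\theta))e_6$\\
\bottomrule
\end{tabular}
\caption{The MDP $\mathcal M_\rho$. A sample at a companion has $g_t=0$.}
\label{tab:mdp}
\end{table}

The chain is irreducible and aperiodic, and each main state has stationary probability $p=1/33$. The gradient in the first row uses $\sigma x_j+2h_{j\sigma}(x)\ge0$, so that the null action does not affect the maximum. Assumption~\ref{a:phi} holds because $\norm u\le5$. The terms in $\rho$ cancel in $\bar g$, so $\bar g(0)=0$. By~\eqref{eq:h} and Lemma~\ref{lem:geometry}(a), for $\eta\le c_0/4$,
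\[
\sum_{j\le4}x_j\big(h_{j,-1}(x)-h_{j,1}(x)\big)\ge(2c_0\eta-4\eta^2)\norm x^2\ge\zeta\norm x^2 .
\]
Since $zH(\theta)\le\frac\zeta2\norm\theta^2$, it follows that
\[
\theta^T\bar g(\theta)\ge p\kappa^2\big(2\zeta\norm x^2+2y^2+z^2-zH(\theta)\big)\ge\tfrac12p\kappa^2\zeta\norm\theta^2 .
\]
Thus Assumption~\ref{a:mono} holds with $\theta^\star=0$.

The block $x$ escapes after a restart, and $y$ carries ordinary sampling noise. The coordinate $z$ tracks the size of both, so their errors cannot cancel in the output.

\subsection{Lower Bound Result}
\begin{theorem}\label{thm:lower}
(Lower bound for every separated rule) Fix $\gamma\in(0,1)$ and the MDP $\mathcal M_0$, and then any $\alpha,\beta_1,\beta_2,\lambda$. Let $\D=[-D_0,D_0]^6$ and $\theta_1=(D_0,\dots,D_0)$, where $D_0\in[\frac12,1]$ lies outside a countable set determined by the hyper-parameters. There are $c,r_0,T_0>0$ such that the following hold for every $r_0$-separated restart rule.
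\begin{enumerate}
\item[(a)] For all $T\ge T_0$,
\[
\E\norm{\theta_{out}-\theta^\star}\ge c\Big(T^{-1/4}+\frac{\E U_T}{T}\Big).
\]
\item[(b)] Almost surely, $\theta_t\to\theta^\star$ if there are finitely many restarts, and $\limsup_t\norm{\theta_t-\theta^\star}\ge c$ if there are infinitely many.
\end{enumerate}
\end{theorem}
Part (a) matches Theorem~\ref{thm:upper} rule by rule. In particular, no $r_0$-separated rule has a better worst-case order than never restarting. Part (b) applies however sparse the restarts are.

\begin{corollary}\label{cor:periodic}
(Periodic restart) Under Assumptions~\ref{a:phi}--\ref{a:dom}, Q-AMSGradR with any period $r$ satisfies
\[
\E\norm{\theta_{out}-\theta^\star}^2\le C\big(T^{-1/2}+\min\{1,T/r^2\}\big).
\]
In the setting of Theorem~\ref{thm:lower}, the reverse inequality holds, with $c$ in place of $C$, for all $r\ge r_0$ and $T\ge T_0$.
\end{corollary}

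The escape does not depend on the cube. For a Euclidean ball we bound the average squared error of the iterates, which is the quantity that the proof in~\cite{weng} controls.

\begin{proposition}\label{prop:ball}
Let $\D$ be the Euclidean unit ball in $\R^6$, and use $\mathcal M_\rho$ with $\rho=\alpha_T$. For every $\theta_1\in\D$ and every $r_0$-separated rule,
\[
\frac1T\sum_{t=1}^T\E\norm{\theta_t-\theta^\star}^2\ge c\,\frac{\E U_T}T-\frac C{\sqrt T},
\]
with $c,C$ independent of $T$. For a period $r\ge r_0$ this gives the lower bound $c\min\{1,\sqrt T/r\}-C/\sqrt T$.
\end{proposition}

\begin{remark}
These are worst-case results, and we have not tried to make their constants realistic. The instance is off-policy and has tied actions at $\theta^\star$. In $\mathcal M_0$ the gradients in $x$ vanish at $\theta^\star$. We also use that the algorithm of~\cite{weng} resets $\hat v_t$ to zero and adds no positive constant to the denominator. The results therefore do not conflict with the empirical gains in~\cite{weng,asadi}.
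\end{remark}

\section{Conclusion}
Under the assumptions of~\cite{weng}, and for restarts at least a constant number of steps apart, each cell containing a restart near time $t$ adds order $\sqrt t$ to the worst-case cumulative error. This holds for adaptive rules as well as periodic ones. For the period it gives the two thresholds $T^{1/2}$ and $T^{3/4}$.

It remains to determine the cost when the second moment is reset to a positive floor. Our escape argument needs a second moment that can be arbitrarily small, so a floor may change the answer.

\begin{thebibliography}{99}
\bibitem{anosov} D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. \emph{Trans. Moscow Math. Soc.}, 23, 1970.
\bibitem{asadi} K. Asadi, R. Fakoor, and S. Sabach. Resetting the optimizer in deep RL: An empirical study. \emph{NeurIPS}, 2023.
\bibitem{ellis} B. Ellis, M. T. Jackson, A. Lupu, A. D. Goldie, M. Fellows, S. Whiteson, and J. Foerster. Adam on local time: Addressing nonstationarity in RL with relative Adam timesteps. arXiv:2412.17113, 2024.
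\bibitem{fathi} A. Fathi and M. Herman. Existence de diff\'eomorphismes minimaux. \emph{Ast\'erisque}, 49, 1977.
\bibitem{heilman} S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
\bibitem{adam} D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{liberzon} D. Liberzon and A. S. Morse. Basic problems in stability and design of switched systems. \emph{IEEE Control Systems Magazine}, 19(5), 1999.
\bibitem{michor} P. W. Michor and C. Vizman. $n$-transitivity of certain diffeomorphism groups. \emph{Acta Math. Univ. Comenianae}, 63, 1994.
\bibitem{odonoghue} B. O'Donoghue and E. Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Found. Comput. Math.}, 15, 2015.
\bibitem{qiao} N. Qiao, S. Yue, S. Wang, and J. Ren. AdamO: A collapse-suppressed optimizer for offline RL. arXiv:2605.01968, 2026.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
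\bibitem{sun} T. Sun, H. Shen, T. Chen, and D. Li. Adaptive temporal difference learning with linear function approximation. arXiv:2002.08537, 2020.
\bibitem{thrun} S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. \emph{Connectionist Models Summer School}, 1993.
\bibitem{wang} R. Wang and D. Klabjan. Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607, 2022.
\bibitem{watkins} C. Watkins and P. Dayan. Q-learning. \emph{Machine Learning}, 8, 1992.
\bibitem{weng} B. Weng, H. Xiong, Y. Liang, and W. Zhang. Analysis of Q-learning with adaptation and momentum restart for gradient descent. \emph{IJCAI}, 2020. Extended version: arXiv:2007.07422.
\bibitem{xiong} H. Xiong, T. Xu, Y. Liang, and W. Zhang. Non-asymptotic convergence of Adam-type reinforcement learning algorithms under Markovian sampling. arXiv:2002.06286, 2020.
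\bibitem{prelimit} Yixuan Zhang, D. Huo, Y. Chen, and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
\bibitem{steady} Yixuan Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
\bibitem{zhangadam} Yushun Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
\end{thebibliography}

\appendix
\bigskip
\noindent{\Large\textbf{Supplementary Material}}

\section{Proof of Lemma~\ref{lem:moments}}
Let $M=\max_{\tau<s\le t}|g_{s,i}|$. Starting from $m_\tau=\hat v_\tau=0$, induction gives $|m_{s,i}|\le M$ and $\hat v_{s,i}\le M^2$ for $\tau\le s\le t$. Also $\hat v_{t,i}\ge\hat v_{s,i}\ge\beta_2g_{s,i}^2$ for $\tau<s\le t$, so $M\le B\sqrt{\hat v_{t,i}}$. Together with $m_t-g_t=\beta_{1t}(m_{t-1}-g_t)$, this proves the three inequalities. The last claim follows by applying $\hat v_{s,i}\ge(1-\beta_2)\hat v_{s-1,i}+\beta_2h^2$ at the $\ell$ given times. \qed

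\section{Proof of Theorem~\ref{thm:upper}}
Write $\tilde\theta_t=\theta_t-\theta^\star$, and suppose $t$ is not a restart time. By its first-order optimality condition, the projection does not increase the $\hat V_t^{1/4}$-weighted distance to $\theta^\star$, even when $\hat V_t$ is singular. Hence
\begin{align}
\norm{\hat V_t^{1/4}\tilde\theta_{t+1}}^2
&\le\norm{\hat V_t^{1/4}\tilde\theta_t}^2-2\alpha_t\tilde\theta_t^Tm_t+\alpha_t^2\sum_i\frac{m_{t,i}^2}{\sqrt{\hat v_{t,i}}}\nonumber\\
&\le\norm{\hat V_t^{1/4}\tilde\theta_t}^2-2\alpha_t\tilde\theta_t^Tg_t+C\alpha_t^2,\label{eq:basic}
\end{align}
where the second line uses Lemma~\ref{lem:moments} and $\lambda^t\le C\alpha_t$. Define
\[
\Phi_t=\Big(\norm{\hat V_{t-1}^{1/4}\tilde\theta_t}^2+\alpha_t\Big)^{1/2},\quad
\Psi_t=\Big(\norm{\hat V_t^{1/4}\tilde\theta_t}^2+\alpha_t\Big)^{1/2},\quad
\Delta_t=\sum_i\big(\hat v_{t,i}^{1/4}-\hat v_{t-1,i}^{1/4}\big).
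\]
The variable $\Phi_t$ is $\F_{t-1}$-measurable and bounded. The triangle inequality gives $0\le\Psi_t-\Phi_t\le D_\infty\Delta_t$. Since $\Phi_t\Psi_t\ge\alpha_t$, we also have $\alpha_t|\Phi_t^{-1}-\Psi_t^{-1}|\le D_\infty\Delta_t$. Therefore
\[
\Phi_{t+1}\overset{\text{(i)}}\le\Psi_t-\alpha_t\frac{\tilde\theta_t^Tg_t}{\Psi_t}+C\alpha_t^{3/2}
\overset{\text{(ii)}}\le\Phi_t-\alpha_t\frac{\tilde\theta_t^Tg_t}{\Phi_t}+C\Delta_t+C\alpha_t^{3/2},
\]
where (i) uses~\eqref{eq:basic}, $\alpha_{t+1}\le\alpha_t$ and concavity of the square root, and (ii) uses the two bounds just stated.

Put $\xi_t=\tilde\theta_t^T(\bar g(\theta_t)-g_t)/\Phi_t$. This is a martingale difference with $|\xi_t|\le Ct^{1/4}$. By Assumption~\ref{a:mono},
\[
\frac{\tilde\theta_t^T\bar g(\theta_t)}{\Phi_t}\ge\frac{c_\star\lVert\tilde\theta_t\rVert^2}{\sqrt G\lVert\tilde\theta_t\rVert+\sqrt{\alpha_t}}\ge\frac{c_\star}{\sqrt G}\lVert\tilde\theta_t\rVert-\frac{c_\star}G\sqrt{\alpha_t}.
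\]
Combining the last two displays, we obtain
\begin{equation}\label{eq:first}
\frac{c_\star}{\sqrt G}\lVert\tilde\theta_t\rVert\le\frac{\Phi_t-\Phi_{t+1}+C\Delta_t}{\alpha_t}+\xi_t+Ct^{-1/4}.
\end{equation}
On an interval $[t_1,t_2]$ without restarts, $\sum_t\Delta_t\le d\sqrt G$. Summation by parts then shows that the first term on the right of~\eqref{eq:first} sums to at most $C\sqrt{t_2}$.

Call $t$ \emph{settled} if its cell contains no restart at or before $t$. This event belongs to $\F_{t-1}$. At most $U_T$ times in $[1,T]$ are unsettled, and at each of them $\lVert\tilde\theta_t\rVert\le D_\infty$. A maximal interval of settled times in $[1,T]$ ends either at $T$ or just before the first restart of some cell $I_k$. In the second case its endpoint satisfies $\sqrt{t_2}\le|I_k|$. The sum of $\sqrt{t_2}$ over all these intervals is thus at most $U_T+4\sqrt T$. Summing~\eqref{eq:first} over the settled times gives
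\[
\sum_{t=1}^T\lVert\tilde\theta_t\rVert\le C\big(U_T+T^{3/4}+|S_T|\big),\qquad S_T=\sum_{t=1}^T\mathbf 1\{t\text{ is settled}\}\,\xi_t .
\]
By orthogonality of martingale differences, $\E S_T^2\le CT^{3/2}$. Both claims now follow from $\norm{\theta_{out}-\theta^\star}\le\frac1T\sum_t\lVert\tilde\theta_t\rVert$. \qed

\section{Proof of Lemma~\ref{lem:geometry}}
For a tangent vector field $X$ on the unit sphere $S^3$, let $X[A]$ denote the derivative of a function $A$ along $X$, and let $X_i$ denote the $i$-th component of $X$ in $\R^4$. We first find smooth $X$ and $A_1,\dots,A_4$ such that
\begin{equation}\label{eq:sphere}
X[A_j](u)+\frac12\sum_iu_i^2\,X[A_i](u)>0\qquad\text{for all }u\in S^3\text{ and }j\le4.
\end{equation}

\paragraph{Step 1: a flow whose closed orbits meet all four axes.} Regard $S^3$ as the unit sphere in $\mathbb C^2$, with points $\omega=(\omega_1,\omega_2)$. Let $\Lambda_0=|\omega_1|^2$ and $X^0=\mathrm i\omega+\operatorname{grad}\Lambda_0$, where the gradient is taken on the sphere. The circles $\{\omega_1=0\}$ and $\{\omega_2=0\}$ are closed orbits of $X^0$. The derivative $X^0[\Lambda_0]=\norm{\operatorname{grad}\Lambda_0}^2$ vanishes on these circles and is positive elsewhere.

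The diffeomorphisms of a connected manifold of dimension at least two act transitively on ordered tuples of distinct points of any given finite length~\cite{michor}. Choose a diffeomorphism of $S^3$ that takes four points of the first circle to $e_1,\dots,e_4$, and four points of the second to $-e_1,\dots,-e_4$. (Spreading orbits out by conjugation is an idea from~\cite{anosov,fathi}.) Transport $X^0$ and $\Lambda_0$ by this map, and call the results $X$ and $\Lambda$. Then $X$ has two disjoint closed orbits, each meeting all four axes. Moreover $X[\Lambda]\ge0$, with equality only on these orbits.

\paragraph{Step 2: proof of~\eqref{eq:sphere}.} Parametrize one of the two orbits by time. On it choose smooth functions $b_j\ge0$ with time average $1$, supported where $u_j^2>0.9$. The function $P=\sum_iu_i^2b_i$ has time average $\bar P\ge3.6$. Since $b_j-1-(P-\bar P)/3$ has average zero, it is the time derivative of a smooth periodic function $A_j$. Using $\sum_iu_i^2=1$, the left side of~\eqref{eq:sphere} on the orbit equals
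\[
b_j+\frac P2-\frac32\Big(1+\frac{P-\bar P}3\Big)=b_j+\frac{\bar P-3}2>0 .
\]
Do this on both orbits, and extend the $A_j$ smoothly to $S^3$. Then~\eqref{eq:sphere} holds on an open neighborhood of the orbits. Adding $M\Lambda$ to every $A_j$ adds $\frac32MX[\Lambda]$ to the left side. This is nonnegative, and $X[\Lambda]$ is bounded away from zero outside the neighborhood. For large $M$, inequality~\eqref{eq:sphere} therefore holds everywhere.

\paragraph{Step 3: perturbing the Euclidean norm.} Put $n_j=A_j+\frac12\sum_iu_i^2A_i$ and $Q=\sum_in_iu_iX_i$. Since $u^TX=0$, we have $Q=\sum_iA_iu_iX_i$. By the product rule, $X[n_j]-Q$ is the left side of~\eqref{eq:sphere}. By compactness it is at least $2\nu$ for some $\nu>0$. For a small $\varepsilon>0$ and $u=x/\norm x$, define
\[
N_j(x)=\norm x\,(1+\varepsilon n_j(u)),\qquad f(x)=X(u)-\varepsilon(Q(u)+\nu)u .
\]
We have $\nabla N_j=(1+\varepsilon n_j)u+\varepsilon\operatorname{grad}n_j$. Thus, uniformly on $S^3$,
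\begin{align*}
\sum_ju_jN_jf_j&=\varepsilon Q-\varepsilon(Q+\nu)+O(\varepsilon^2)=-\varepsilon\nu+O(\varepsilon^2),\\
\nabla N_j^Tf&=\varepsilon\big(X[n_j]-Q-\nu\big)+O(\varepsilon^2)\ge\varepsilon\nu+O(\varepsilon^2).
\end{align*}
For small $\varepsilon$, this gives (a) and (b) with $c_0=\varepsilon\nu/2$.

For (c), write $N_j(1+\eta f_j)=\norm x\varphi(u)$. The function $\varphi$ tends to $1$ in $C^2(S^3)$ as $(\varepsilon,\eta)\to0$. The Hessian of $\norm x\varphi(u)$ annihilates $u$, and on $u^\perp$ it equals $(\varphi I+\operatorname{Hess}_{S^3}\varphi)/\norm x$. It is therefore positive semidefinite for small $\varepsilon$ and $|\eta|$. This proves convexity on segments that avoid the origin, and continuity covers the other segments. The two-sided bound also follows from $\varphi\to1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Multiplying one coordinate of all gradients by a positive constant does not change $m_t/\sqrt{\hat v_t}$. When computing steps, we therefore drop the factors $2\kappa^2$ and $\kappa^2$ in Table~\ref{tab:mdp}. By Lemma~\ref{lem:moments}, the step in coordinate $i$ before projection has size at most $B\alpha_t$. At a non-restart time it differs from $-\alpha_tg_{t,i}/\sqrt{\hat v_{t,i}}$ by at most $2B\alpha_t\lambda^t$, which we call the \emph{momentum error}.

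We prove four lemmas and then combine them. The first excludes landing exactly on $x=0$. It is the only place where the choices of $D_0$ and $\theta_1$ matter.

\begin{lemma}\label{lem:nonzero}
In the setting of Theorem~\ref{thm:lower}, for all but countably many $D_0$, we have $x_t\ne0$ for every $t$, every sample sequence and every set of restart times.
\end{lemma}
\begin{proof}
Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by $\beta_1,\beta_2,\lambda$ and the entries of the vectors in the sets $W_{j\sigma}$. It is countable. Choose $D_0$ so that $\xi=\alpha/D_0\notin\mathbb K$; then $\xi$ is transcendental over $\mathbb K$. By homogeneity, we may rescale $x$ so that the cube is $[-1,1]^4$, the initial point is $(1,1,1,1)$, and the step size is $\xi/\sqrt t$.

All quantities in the recursion for $x$ are algebraic over $\mathbb K(\xi)$. The order of vanishing at $\xi=0$ is a valuation on $\mathbb K(\xi)$, and we extend it to the algebraic closure. We claim that each $x_{t,j}$ equals $1$ or $-1$ plus an element of positive valuation. This implies the lemma.

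The claim holds at $t=1$ and is unaffected by a restart. Suppose it holds up to a non-restart time $t$. Each gradient from a state $(j,\sigma)$ at a time $s\le t$ has the form $\pm w^Tx_s$. As $w$ is orthogonal to no vector in $\{\pm1\}^4$, this is a nonzero real number in $\mathbb K$ plus an element of positive valuation. If no such gradient has occurred since the moments were last set to zero, the step in coordinate $j$ is zero. Otherwise $\hat v_{t,j}$ is a nonempty combination of squares of such gradients, with positive real coefficients in $\mathbb K$. It therefore has valuation zero, while $m_{t,j}$ has nonnegative valuation. So the step $\xi t^{-1/2}m_{t,j}/\sqrt{\hat v_{t,j}}$ has positive valuation. Clipping either does nothing or returns $\pm1$, which completes the induction.
\end{proof}

The second lemma is the main step. It holds for any domain.

\begin{lemma}\label{lem:escape}
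(Escape after a restart) There are $r_0,\tau_0,p_0,b>0$ with the following property. Run an $r_0$-separated rule on $\mathcal M_\rho$. Suppose that $\tau\ge\tau_0$ is a restart time, $\rho\le\alpha_\tau$, and $\norm{x_\tau}+\rho>0$. Then, with probability at least $p_0$ given $\F_\tau$,
\[
\norm{x_t}\ge b\,\alpha_\tau(t-\tau)
\]
for every $t\in[\tau+r_0,\tau+\sqrt\tau]$ such that the projection has not altered $x$ during $[\tau,t)$.
\end{lemma}
\begin{proof}
We consider only times up to $\tau+\sqrt\tau$, and only until the projection first alters $x$. The constants in $O(\cdot)$ depend only on the objects in Lemma~\ref{lem:geometry}. This is why $\eta$, and with it the MDP, can be fixed before the hyper-parameters.

\emph{Step 1: constants.} Put $\bar\alpha=\alpha_\tau$, $b_0=pc_0\eta$ and $q=\eta^2b_0/(32B)$. Choose $\ell$ with $(1-\beta_2)^\ell\le\eta$. Call a block of $n$ consecutive samples \emph{good} if both of the following hold:
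\begin{itemize}
\item for each $i\le n$, each state $(j,\sigma)$ with $j\le4$ occurs between $pi-\eta^2n$ and $pi+\eta^2n$ times among the first $i$ samples;
\item for each $j\le4$, the block contains $\ell$ consecutive samples of $(j,1)$.
\end{itemize}
Both have probability tending to one as $n\to\infty$, the first by Kolmogorov's inequality. Fix $n$ so that a block is bad with probability at most $q/2$. Set
\[
K=\lceil48Bn/\eta^2\rceil,\qquad r_0=\lceil\max\{33K,\ n/q,\ 8/p\}\rceil .
\]
Take $\tau_0$ so large that $\alpha_t\ge(1-\eta)\bar\alpha$ and $2B\lambda^t\le\eta^2$ at all the times considered.

\emph{Step 2: leaving the scale of one step.} If $\norm{x_\tau}\ge K\bar\alpha$, let $t_0=\tau+1$. Otherwise choose $\sigma$ with $\sigma x_{\tau,1}\ge0$, require the next $32K$ samples to be $(1,\sigma)$, and let $t_0=\tau+1+32K$. This has probability $p^{32K}$, and no restart intervenes.

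During these steps only the first coordinate of $x$ moves, and it moves away from zero, so $\norm x$ increases. Since $\frac12\norm x\le h_{1\sigma}(x)\le2\norm x$, each gradient is nonzero and is at least a quarter as large as every earlier one since $\tau$. Hence $|g_{t,1}|\ge\sqrt{\hat v_{t,1}}/4$. All these gradients have the same sign, so $|m_{t,1}|\ge|g_{t,1}|/2$. Each step therefore has length at least $\bar\alpha/16$, and $\norm{x_{t_0}}\ge2K\bar\alpha$. It follows that $N_1(x_{t_0})\ge\frac32K\bar\alpha\ge N_1(x_\tau)$. By convexity, $N_1\le N_1(x_{t_0})$ on the whole segment traversed.

In both cases $\norm{x_{t_0}}\ge K\bar\alpha$. Moreover, every nonzero gradient in a coordinate $j\le4$ during $(\tau,t_0)$ was evaluated at a point where $N_j\le N_j(x_{t_0})$.

\emph{Step 3: most blocks are clean.} Let $t_k=t_0+kn$, and call $[t_{k-1},t_k)$ block $k$. The fraction of bad blocks among the first $k$ is a nonnegative reverse martingale with mean at most $q/2$. By Doob's inequality, with probability at least $1/2$ this fraction is at most $q$ for all $k$. We assume this event and put $p_0=p^{32K}/2$. The rest of the proof is deterministic.

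Call block $k\ge2$ \emph{clean} if blocks $k-1$ and $k$ are both good and contain no restart. The first $k$ blocks contain at most $qk+1$ restarts. So at most $4qk+3$ of them are not clean.

\emph{Step 4: induction over blocks.} We claim that every $N_j$ increases by at least $b_0n\bar\alpha$ over each clean block. Assume this for the first $k\ge0$ blocks, and write $x=x_{t_k}$. By Lemma~\ref{lem:geometry}(c), $N_j$ is $\frac32$-Lipschitz. Within any block, the iterate moves by at most $2Bn\bar\alpha$ in $\R^4$, so $N_j$ changes by at most $3Bn\bar\alpha$. Hence
\begin{equation}\label{eq:growth}
N_j(x)\ge\tfrac34K\bar\alpha+n\bar\alpha\big(b_0k-4B(4qk+3)\big)\ge\tfrac12\bar\alpha(K+b_0nk).
\end{equation}
Among the first $k$ blocks, only those that are not clean can decrease $N_j$. Thus, for $t_0\le s\le t_{k+1}$,
\begin{equation}\label{eq:memory}
N_j(x_s)-N_j(x)\le3Bn\bar\alpha(4qk+4)\le\eta^2N_j(x),
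\end{equation}
by~\eqref{eq:growth} and the choices of $q$ and $K$.

Suppose block $k+1$ is clean, and fix $j$. Let $\sigma_s=\sigma$ if sample $s$ is $(j,\sigma)$, and $\sigma_s=0$ otherwise. By~\eqref{eq:growth}, $\rho\le\eta^2N_j(x)$, and $\norm{x_s-x}\le\eta^2N_j(x)$ throughout blocks $k$ and $k+1$. As $h_{j\sigma}$ is $2$-Lipschitz, \eqref{eq:h} shows that on these two blocks
\begin{equation}\label{eq:grad}
-g_{s,j}=N_j(x)\big(\sigma_s+|\sigma_s|\,\eta f_j(x)+O(\eta^2)\big).
\end{equation}
Block $k$ contains $\ell$ consecutive samples of $(j,1)$. So Lemma~\ref{lem:moments} gives $\sqrt{\hat v_{s,j}}\ge(1-O(\eta))N_j(x)$ on block $k+1$. Conversely, Step~2, \eqref{eq:h} and~\eqref{eq:memory} bound all gradients in coordinate $j$ since $\tau$, which gives $\sqrt{\hat v_{s,j}}\le(1+O(\eta))N_j(x)$. On block $k+1$, the weights
\[
\omega_s=\frac{\alpha_sN_j(x)}{\bar\alpha\sqrt{\hat v_{s,j}}}
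\]
are therefore equal to $1+O(\eta)$. They are also nonincreasing, because the block contains no restart.

The partial sums of $\sigma_s$ over this good block are at most $2\eta^2n$ in absolute value. Summation by parts gives $\sum_s\omega_s\sigma_s=O(\eta^2n)$. In addition, $\sum_s\omega_s|\sigma_s|=2pn(1+O(\eta))$, and the momentum errors add up to at most $\eta^2n\bar\alpha$. Summing the steps with~\eqref{eq:grad} in each coordinate, we get
\[
x_{t_{k+1}}-x=2p\eta n\bar\alpha\,\big(f(x)+O(\eta)\big).
\]
By convexity of $N_j$ and Lemma~\ref{lem:geometry}(b),
\[
N_j(x_{t_{k+1}})-N_j(x)\ge\nabla N_j(x)^T(x_{t_{k+1}}-x)\ge2p\eta n\bar\alpha\,(c_0-O(\eta))\ge b_0n\bar\alpha
\]
for small $\eta$. This completes the induction.

Finally, let $t_k\le t<t_{k+1}$. By~\eqref{eq:growth}, $N_1(x_t)\ge\frac14\bar\alpha(K+b_0nk)$. Also $t-\tau\le33K+nk$ and $\norm{x_t}\ge\frac23N_1(x_t)$. Since $\tau+r_0\ge t_0$, the lemma holds with $b=b_0/200$.
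\end{proof}

For the rest of this section we work in the setting of Theorem~\ref{thm:lower}, with $r_0$ from Lemma~\ref{lem:escape}. The index $k$ now refers to cells. Put
\[
J_k=I_k\cup I_{k+1},\qquad L=\lfloor\delta k\rfloor,
\]
where $0<\delta\le\min\{1/10,\,1/(32\alpha B)\}$ is a constant fixed in the next lemma. ``Large $k$'' means larger than a constant that does not depend on the rule.

\begin{lemma}\label{lem:noise}
There is a choice of $\delta$ such that, for large $k$, the following has probability at least $1/4$: $|y_t|\ge c/\sqrt k$ throughout some interval $[s,s+2L]\subset J_k$.
\end{lemma}
\begin{proof}
The gradients $y-2\sigma$ have absolute value in $[1,3]$. Given $v=\hat v_{t-1,5}\le9$, such a gradient $g$ is normalized to
\[
\psi(g)=g\big/\sqrt{\max\{v,(1-\beta_2)v+\beta_2g^2\}}.
\]
The function $\psi$ is odd. On $[1,3]$ it is $B$-Lipschitz and at least $1/3$. Let $t\in J_k$ be a non-restart time with $|y_t|\le1/4$. For large $k$, the coordinate $y$ is not clipped at time $t$. Up to the momentum error, the increment $d_t=y_{t+1}-y_t$ has conditional mean $-p\alpha_t(\psi(2+y_t)-\psi(2-y_t))$. Hence
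\begin{equation}\label{eq:y}
|d_t|\le\frac Ck,\qquad\big|\E[d_t\mid\F_{t-1}]\big|\le\frac{C|y_t|}k+C\lambda^{k^2},\qquad\E[d_t^2\mid\F_{t-1}]\ge\frac c{k^2}.
\end{equation}
At restart times $d_t=0$.

Let $s$ be the first time $t\ge k^2$ with $|y_t|\ge a_0/\sqrt k$, where $a_0$ is a small constant. Put $s'=\min\{s,k^2+k\}$. By~\eqref{eq:y}, at each non-restart time in $[k^2,s')$ the conditional mean increase of $y_t^2$ is at least $c/(2k^2)$. There are at least $(s'-k^2-1)/2$ such times, and $y_{s'}^2-y_{k^2}^2\le4a_0^2/k$. Optional stopping gives
\[
\E[s'-k^2]\le1+16a_0^2k/c\le k/2
\]
for small $a_0$ and large $k$. Thus $\Prob(s<k^2+k)\ge1/2$.

On this event, condition on $\F_{s-1}$ and put $Y=|y_s|$. If $Y\ge1/8$, then $y$ moves by at most $2\delta\alpha B\le Y/2$ in $2L$ steps. If $Y<1/8$, stop the process when $|y_t-y_s|>Y/2$ or after $2L$ steps. By~\eqref{eq:y}, the conditional means up to this time add up in absolute value to at most $C\delta Y+Ck\lambda^{k^2}$. This is at most $Y/4$ for small $\delta$ and large $k$. By Doob's inequality, the martingale part reaches $Y/4$ in absolute value with probability at most $C\delta/(kY^2)\le C\delta/a_0^2$. Choose $\delta$ so that this is at most $1/2$. In either case, $|y_t|\ge Y/2$ on $[s,s+2L]$ with conditional probability at least $1/2$.
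\end{proof}

The last lemma transfers these excursions to the coordinate $z$. Define
\[
\hat H_k=\max_{[s,s+2L]\subset J_k}\ \min_{s\le t\le s+2L}H(\theta_t).
\]

\begin{lemma}\label{lem:readout}
For large $k$, $\ \E\sum_{t\in J_k}z_t\ge ck\,\E\hat H_k-C$.
\end{lemma}
\begin{proof}
Let $\mathcal E_k$ be the event that every $L$ consecutive times in the range $[\lfloor k^2/2\rfloor,(k+2)^2)$ include at least $pL/2$ samples of state $(6)$. By Hoeffding's inequality, $\Prob(\mathcal E_k^c)\le Ck^2e^{-ck}$. Let $\chi_t$ be the indicator that $t$ is a non-restart time with sample $(6)$. Since $r_0\ge8/p$, on $\mathcal E_k$ each such set of $L$ times has $\sum_t\chi_t\ge pL/4$.

Suppose $H(\theta_t)\ge h\ge0$ on an interval of this range that starts at $s$. Put $Z_t=\max\{h-B\alpha_s-z_t,0\}$. We claim that on the interval
\begin{equation}\label{eq:z}
Z_{t+1}\le(1-\chi_t\alpha_t/2)Z_t+2B\alpha_t\lambda^t .
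\end{equation}
If $z_t\ge h$, then $z_{t+1}\ge h-B\alpha_s$, so $Z_{t+1}=0$. If $z_t<h$, then $\sqrt{\hat v_{t,6}}\le2$ shows that the step before clipping is at least $\chi_t\alpha_t(h-z_t)/2-2B\alpha_t\lambda^t$. Clipping can lower the result only to $D_0\ge h$. This proves~\eqref{eq:z}. On $\mathcal E_k$, every $L$ steps therefore multiply $Z_t$ by at most a constant $\vartheta<1$, up to a total additive error of $C\lambda^{k^2/2}$.

First take $h=0$ and $s=\lfloor k^2/2\rfloor$. At least $k$ groups of $L$ steps precede $J_k$, so $z_t\ge-C/k$ on all of $J_k$. Next take $h=\hat H_k$ and an interval $[s,s+2L]$ that attains it. Then $Z_s\le\hat H_k+C/k$, and so $z_t\ge(1-\vartheta)\hat H_k-C/k$ for $s+L\le t\le s+2L$. Hence, on $\mathcal E_k$,
\[
\sum_{t\in J_k}z_t\ge(1-\vartheta)L\hat H_k-C .
\]
Since $|z_t|\le1$ and $\hat H_k\le1$, the event $\mathcal E_k^c$ changes the expectations by at most a constant.
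\end{proof}

\paragraph{Proof of part (a).} Let $k$ be large, and let $\tau\in I_k$ be a restart time. By Lemma~\ref{lem:nonzero}, we may apply Lemma~\ref{lem:escape}. On the event of that lemma, consider $t\in[\tau+L,\tau+3L]\subset J_k$. If $x$ has not been clipped during $[\tau,t)$, then $\norm{x_t}_\infty\ge b\alpha_\tau L/2$, which is bounded below by a positive constant. If it has been clipped, then $\norm{x_t}_\infty\ge D_0-3\delta\alpha B\ge1/4$. So there is a constant $c_1>0$ such that
\begin{equation}\label{eq:burst}
\Prob\big(\norm{x_t}_\infty\ge c_1\text{ for all }t\in[\tau+L,\tau+3L]\ \big|\ \F_\tau\big)\ge p_0 .
\end{equation}
Let $P_k$ be the probability that $I_k$ contains a restart. Applying~\eqref{eq:burst} to the first restart in $I_k$, and using Lemma~\ref{lem:noise}, we get
\[
\E\hat H_k\ge c\big(P_k+k^{-1/2}\big).
\]
Now sum Lemma~\ref{lem:readout} over the large $k\le\sqrt T-2$. The sets $J_k$ lie in $[1,T]$. They cover each time at most twice, and all but $O(\sqrt T)$ times exactly twice. Since $|I_k|\le3k$, we also have $\sum_kkP_k\ge\E U_T/3-C\sqrt T$. Therefore
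\[
\E\sum_{t=1}^Tz_t\ge c\big(\E U_T+T^{3/4}\big)-C\sqrt T .
\]
The last term is absorbed for $T\ge T_0$. As $\norm{\theta_{out}-\theta^\star}\ge\frac1T\sum_tz_t$, part (a) follows.

\paragraph{Proof of part (b).} Let $\mathcal A_n$ be the event that $\norm{x_t}_\infty\ge c_1$ for some $t\ge n$. By~\eqref{eq:burst}, $\Prob(\mathcal A_n\mid\F_\tau)\ge p_0$ at every sufficiently late restart time $\tau$. By L\'evy's zero--one law, $\Prob(\mathcal A_n\mid\F_t)$ converges almost surely to the indicator of $\mathcal A_n$. So, almost surely, infinitely many restarts imply that all $\mathcal A_n$ occur. In that case $\limsup_t\norm{\theta_t}\ge c_1$.

For the other case, put $E_t=\lVert\hat V_{t-1}^{1/4}\theta_t\rVert^2$, using the original scaling of the gradients. Let $\mu=2c_\star/G$ and $\xi_t'=2\theta_t^T(\bar g(\theta_t)-g_t)$. At non-restart times, \eqref{eq:basic} and Assumption~\ref{a:mono} give
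\[
E_{t+1}\le(1-\mu\alpha_t)E_t+\alpha_t\xi_t'+C\Delta_t+C\alpha_t^2 .
\]
Define $M_{t+1}=(1-\mu\alpha_t)M_t+\alpha_t\xi_t'$, starting from zero at a deterministic time after which $\mu\alpha_t<1$. Each $M_t$ is a sum of bounded martingale differences, with deterministic weights whose squares add up to $O(t^{-1/2})$. By Azuma's inequality and the Borel--Cantelli lemma, $M_t\to0$ almost surely.

After a last restart, the $\Delta_t$ are summable. Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, subtracting the two recursions gives $\limsup_t(E_t-M_t)\le0$. Hence $E_t\to0$, and every coordinate whose second moment becomes positive converges to zero. Almost surely all states are sampled infinitely often, so this covers $y$ and, by Lemma~\ref{lem:nonzero}, all of $x$. If the second moment of $z$ stays zero, then $z$ is eventually constant and equals $H(\theta_t)$ at infinitely many times. As $H(\theta_t)\to0$, this constant is zero. Thus $\theta_t\to\theta^\star$. \qed

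\section{Proofs of Corollary~\ref{cor:periodic} and Proposition~\ref{prop:ball}}

\paragraph{Corollary~\ref{cor:periodic}.} There are at most $T/r$ restarts by time $T$, and each cell that meets $[1,T]$ has length at most $3\sqrt T$. In the other direction, $[T/2,T]$ contains at least $T/(2r)-1$ restarts, and each cell holds at most $3\sqrt T/r+1$ of them. For large $T$, the cells that meet $[T/2,T]$ have length at least $\sqrt T$, and only one of them extends beyond $T$. Consequently
\begin{equation}\label{eq:U}
c\min\{1,\sqrt T/r\}-C/\sqrt T\le U_T/T\le3\min\{1,\sqrt T/r\}.
\end{equation}
The upper bound now follows from Theorem~\ref{thm:upper}. The lower bound follows from Theorem~\ref{thm:lower}(a) and Jensen's inequality, after increasing $T_0$ if necessary. \qed

\paragraph{Proposition~\ref{prop:ball}.} Since $0<\rho\le\alpha_\tau$ for $\tau\le T$, Lemma~\ref{lem:escape} applies at every restart time in $[\tau_0,T]$, whatever the value of $x_\tau$. Let $k\le\sqrt T-2$ be large, and let $\tau$ be the first restart in $I_k$, if there is one. On the event of that lemma, consider $t\in[\tau+L,\tau+3L]$.

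If the projection has not acted during $[\tau,t)$, then $\norm{\theta_t}\ge b\alpha_\tau L\ge c$. Otherwise the iterate was on the unit sphere when the projection last acted. It has since moved by at most $3\sqrt6\,\delta\alpha B\le1/4$. In both cases $\norm{\theta_t}\ge c$, so $\sum_{t\in J_k}\E\norm{\theta_t}^2\ge ckP_k$. Summing over $k$ as in the proof of Theorem~\ref{thm:lower}(a) gives the first claim, and~\eqref{eq:U} gives the second. \qed

\end{document}
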